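\documentclass{llncs}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{defn}{Definition}
\newtheorem{lemma1}[defn]{Lemma}
\newtheorem{theorem1}[defn]{Theorem}
\newtheorem{proposition1}[defn]{Proposition}
\newcommand{\opt}{\mathrm{opt}}

\title{Sharper approximability bounds for\\ ``almost-stable'' matchings when each couple\\ applies to one pair of hospitals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle
\pagestyle{plain}

\begin{abstract}
An instance of the Hospitals / Residents problem with Couples ({\sc hrc}) may have no stable matching, and {\sc min bp hrc} asks for a matching with as few blocking pairs as possible. We study the case in which each couple applies to only one pair of hospitals. This case is known to be inapproximable within $n_1^{1-\varepsilon}$, and even within $m^{1-\varepsilon}$, unless P=NP. Here $n_1$ is the number of residents and $m$ is the total length of the hospitals' lists. We show that, unless FPT=W[1], it is not approximable within $n_1/g(n_1)$ for any computable, nondecreasing and unbounded function $g$, even with unit capacities. This is tight, since the ratio $\varepsilon n_1$ is achievable for every $\varepsilon>0$. For unit capacities we also give a polynomial-time algorithm with ratio $\varepsilon m\log\log m/\log m$, and we rule out the ratio $m/(\log m)^{1+\varepsilon}$ under the Satisfiability Hypothesis (that {\sc 3sat} has no $2^{O(n^\eta)}$-time algorithm with $\eta<1$). Finally, for unit capacities and hospital lists of length at most a constant $\gamma$, we show that the best ratio is $\Theta(\gamma)$ unless P=NP.
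\end{abstract}

\section{Introduction}
\label{sec:intro}

\noindent\textbf{The Hospitals / Residents problem with Couples.}
Centralised schemes that place junior doctors are modelled by the \emph{Hospitals / Residents problem}, in which a stable matching always exists and can be found efficiently \cite{GS62}. In the \emph{Hospitals / Residents problem with Couples} ({\sc hrc}), two residents may also apply together.

An instance has $n_1$ \emph{residents}, each of whom is either \emph{single} or a member of one \emph{couple}, and a set of \emph{hospitals}. A single resident strictly ranks a set of acceptable hospitals, and a couple strictly ranks a set of acceptable ordered pairs of hospitals. We assume that these lists are nonempty. A hospital has a positive integer \emph{capacity} and strictly ranks its applicants. We write $m$ for the total length of the hospitals' lists, so that $n_1\le m$. A \emph{matching} assigns some single residents to acceptable hospitals and some couples to acceptable pairs, without exceeding any capacity.

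Following Manlove, McBride and Trimble \cite{MMT16}, we use the prefix $(\alpha,\beta,\gamma)$ when the lists of single residents, couples and hospitals have length at most $\alpha$, $\beta$ and $\gamma$ respectively. This paper concerns $\beta=1$, where the stability definition of McDermid and Manlove takes the following form.

\begin{defn}[\cite{MM10}]
\label{def:block}
Let $M$ be a matching in an instance of $(\infty,1,\infty)$-{\sc hrc}. Say that a hospital \emph{would take} a resident $r$ if it has a free post or prefers $r$ to one of its assignees. The \emph{blocking pairs} of $M$ are the following.
\begin{enumerate}
\item A single resident $r$ with an acceptable hospital $h$, where $h$ would take $r$, and $r$ is unassigned or prefers $h$ to his own hospital.
\item An unassigned couple $(r,r')$ with its pair $(h,h')$, where $h\ne h'$, $h$ would take $r$, and $h'$ would take $r'$.
\item An unassigned couple $(r,r')$ with its pair $(h,h)$, where $h$ has at least two free posts, or has one free post and prefers $r$ or $r'$ to an assignee, or is full and prefers $r$ and $r'$ respectively to two distinct assignees.
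\end{enumerate}
The matching $M$ is \emph{stable} if it has no blocking pair.
\end{defn}

\noindent\textbf{Most-stable matchings.}
With couples present there may be no stable matching \cite{Rot84}, and in general it is NP-complete to decide whether there is one \cite{Ron90}. Let $bp(M)$ be the set of blocking pairs of $M$, and let $\opt(I)$ be the least value of $|bp(M)|$ over the matchings of an instance $I$. A matching attaining this value is \emph{most-stable}, and {\sc min bp hrc} is the problem of finding one. The problem is \emph{approximable within} $\rho$ if a polynomial-time algorithm always returns a matching with at most $\rho\cdot\opt(I)$ blocking pairs. A ratio below 1 is read as 1.

\medskip
\noindent\textbf{Existing algorithmic results.}
Bir\'o, Manlove and McBride \cite{BMMcB14} proved that $(0,2,2)$-{\sc min bp hrc} is not approximable within $n_1^{1-\varepsilon}$ for any $\varepsilon>0$, unless P=NP. The main hardness theorem of Manlove et al.\ \cite{MMT16} states the same bound for $(\infty,1,\infty)$-{\sc min bp hrc} with unit capacities.

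Cs\'aji et al.\ \cite{CMMT24} later pointed out that the proof of that theorem rests on an erroneous NP-completeness claim, and showed that $(\infty,1,\infty)$-{\sc hrc} is in fact solvable in polynomial time. They also proved the theorem in a stronger form: $(0,1,\infty)$-{\sc min bp hrc} with unit capacities is not approximable within $m^{1-\varepsilon}$ unless P=NP \cite[Theorem 29]{CMMT24}. This is the best previous lower bound that we know of. It leaves open which ratios of the form $n_1^{1-o(1)}$ or $m^{1-o(1)}$ can be achieved.

\medskip
\noindent\textbf{Contribution of this work.}
We find that the answers for $n_1$ and for $m$ are different. Our results for $(\infty,1,\infty)$-{\sc min bp hrc} are as follows, where $\varepsilon>0$ is an arbitrary constant.
\begin{enumerate}
\item Unless FPT=W[1], the problem is not approximable within $n_1/g(n_1)$ for any computable, nondecreasing and unbounded $g$, even with unit capacities (Theorem \ref{thm:n}). It is approximable within $\varepsilon n_1$ for arbitrary capacities (Proposition \ref{prop:n}).
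\item With unit capacities, the problem is approximable within $\varepsilon m\log\log m/\log m$ (Theorem \ref{thm:alg}). Under the Satisfiability Hypothesis it is not approximable within $m/(\log m)^{1+\varepsilon}$, even with no single residents (Theorem \ref{thm:m}).
\item With unit capacities and hospital lists of length at most a large constant $\gamma$, the problem is not approximable within $c\gamma$ unless P=NP, where $c>0$ is an absolute constant (Theorem \ref{thm:gamma}). It is approximable within $2\gamma$ (Proposition \ref{prop:gamma}).
\end{enumerate}
The first two lower bounds assume more than P$\ne$NP. This is to be expected: we will see that NP-hardness of any ratio $n_1^{1-o(1)}$ would place NP in subexponential time. Section \ref{sec:lower} presents the lower bounds and Section \ref{sec:upper} the algorithms. Full proofs are in the appendices.

\medskip
\noindent\textbf{Related work.}
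A couple with one acceptable pair behaves like an edge between two hospitals. This observation, and the use of parallel couples to make an edge expensive, appear in \cite{CMMT24}. They link our problem to minimising blocking pairs in the Stable Roommates problem.

For that problem, with $n$ agents, Abraham et al.\ \cite{ABM06} proved that the ratio $n^{1/2-\varepsilon}$ is NP-hard to achieve. They also gave an exact algorithm for a constant number of blocking pairs, and bounded the optimum using Tan's stable partitions \cite{Tan91}. Bir\'o, Manlove and McDermid \cite{BMM12} proved APX-hardness for lists of length 3 and gave a $(2d-3)$-approximation for lists of length $d$. Propositions \ref{prop:n} and \ref{prop:gamma} are simple adaptations of these two algorithms, included to show that our lower bounds are tight.

Chen et al.\ \cite{CHSY18} showed that the roommates problem is W[1]-hard when parameterized by the number of blocking pairs. Mnich and Schlotter \cite{MS16} showed the same for Stable Marriage with covering constraints. Our proof of Theorem \ref{thm:n} follows the plan of \cite{MS16}, in which gadgets pay a constant number of blocking pairs to select the vertices and edges of a clique. The new ingredient is a consistency test whose failure costs a number of blocking pairs proportional to the total number of residents.

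\section{Inapproximability results for {\sc min bp hrc}}
\label{sec:lower}

We begin with ratios expressed in the number of residents.

\begin{theorem1}
\label{thm:n}
Let $g$ be a positive, computable, nondecreasing and unbounded function. Unless FPT=W[1], $(\infty,1,\infty)$-{\sc min bp hrc} is not approximable within $n_1/g(n_1)$, even when all capacities are 1.
\end{theorem1}

The proof, in Appendix \ref{app:n}, is a reduction from {\sc multicoloured clique} with $k$ colours. We want each violated constraint to cost about $W$ blocking pairs, for a large number $W$. Giving each constraint its own $W$ residents would make $n_1/W$ polynomial in the size of the graph, and would yield only $n_1^{1-\varepsilon}$. Instead all the constraints share $2k$ gadgets of $W$ single residents each. Then $n_1/W$ is bounded by a function of $k$.

We next consider ratios expressed in $m$. The \emph{Satisfiability Hypothesis} (SH), which goes back to Stearns and Hunt \cite{SH90}, states that there is no $\eta<1$ for which {\sc 3sat} on formulae with $n$ clauses can be solved in time $2^{O(n^\eta)}$. See \cite{MIT26} for its recent use as a weaker replacement for the Exponential Time Hypothesis, which we do not assume.

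\begin{theorem1}
\label{thm:m}
Let $a>1$. If $(0,1,\infty)$-{\sc min bp hrc} with unit capacities is approximable within $m/(\log m)^a$, then {\sc 3sat} on formulae with $n$ clauses is solvable in time $2^{O(n^\eta)}$ for every $\eta>1/a$. In particular, under SH the problem is not approximable within $m/(\log m)^{1+\varepsilon}$ for any $\varepsilon>0$.
\end{theorem1}

The reduction starts from the PCP theorem, so that a constant fraction of the constraints fail in a no-instance. It also gives a bound for short lists that needs only P$\ne$NP. Both results are proved in Appendix \ref{app:m}.

\begin{theorem1}
\label{thm:gamma}
There is a constant $c>0$ such that, for every fixed integer $\gamma\ge 1/c$, $(0,1,\gamma)$-{\sc min bp hrc} with unit capacities is not approximable within $c\gamma$ unless P=NP.
\end{theorem1}

\section{Approximation algorithms for {\sc min bp hrc}}
\label{sec:upper}

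The results of this section are proved in Appendix \ref{app:algs}. The first shows that the function $g$ in Theorem \ref{thm:n} cannot be replaced by a constant.

\begin{proposition1}
\label{prop:n}
Given an instance $I$ of $(\infty,1,\infty)$-{\sc min bp hrc} with arbitrary capacities and an integer $K\ge1$, the ratio $n_1/(2K)$ can be achieved in time $|I|^{O(K)}$. Hence the problem is approximable within $\varepsilon n_1$ for every fixed $\varepsilon>0$.
\end{proposition1}

Taking $K=\lceil n_1^{\eta}\rceil$ gives the ratio $n_1^{1-\eta}$ in time $2^{O(n_1^\eta\log|I|)}$, for any $\eta>0$. So a polynomial-time reduction proving NP-hardness of a ratio $n_1^{1-o(1)}$ or $m^{1-o(1)}$ would solve every problem in NP in time $2^{O(n^\varepsilon)}$ for every $\varepsilon>0$.

The second result shows that Theorem \ref{thm:gamma} is tight up to the constant.

\begin{proposition1}
\label{prop:gamma}
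With unit capacities, $(\infty,1,\gamma)$-{\sc min bp hrc} is approximable within $2\gamma$.
\end{proposition1}

Our main algorithm shows that the exponent 1 of the logarithm in Theorem \ref{thm:m} is the correct threshold.

\begin{theorem1}
\label{thm:alg}
Given an instance $I$ of $(\infty,1,\infty)$-{\sc min bp hrc} with unit capacities and an integer $K$ with $2\le K\le m$, the ratio $25m/K$ can be achieved in time $K^{O(K)}|I|^{O(1)}$. Hence the problem with unit capacities is approximable within $\varepsilon m\log\log m/\log m$ for every fixed $\varepsilon>0$.
\end{theorem1}

Only $O(K)$ agents have lists longer than $m/K$. The algorithm guesses roughly how well these agents and their partners fare in a most-stable matching, and prunes the instance accordingly. A stable half-matching of the pruned instance meets all but $O(\opt(I))$ of the requirements of the guess. Failures at agents with long lists are then moved along alternating paths to agents with short lists, where each costs at most $m/K$ blocking pairs.

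If the single residents' lists have bounded length then $m=O(n_1)$, and for unit capacities Theorem \ref{thm:alg} gives the ratio $O(n_1\log\log n_1/\log n_1)$. Thus, unless FPT=W[1], the unit-capacity case of Theorem \ref{thm:n} depends on having single residents with long lists.

\section{Concluding remarks}

When each couple applies to one pair of hospitals, every linear ratio in $n_1$ is achievable, and no ratio that is sublinear in the sense of Theorem \ref{thm:n} is achievable unless FPT=W[1]. For unit capacities, the threshold is $m/(\log m)^{1+o(1)}$ under SH, and it is $\Theta(\gamma)$ for bounded hospital lists if P$\ne$NP.

We have not determined whether the factor $\log\log m$ in Theorem \ref{thm:alg} is needed, or the best constant in Theorem \ref{thm:gamma}. It also remains to be seen whether Proposition \ref{prop:gamma} and Theorem \ref{thm:alg} extend to arbitrary capacities.

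\appendix

\section{Unit-capacity instances as multigraphs}
\label{app:graph}

\subsection{The representation}

Let $I$ be an instance of $(\infty,1,\infty)$-{\sc hrc} with unit capacities. A couple whose pair is $(h,h)$ can neither be assigned nor block, so we discard it. Form a loopless multigraph $G$ whose vertices are the single residents and the hospitals. Join each single resident to his acceptable hospitals, and for each couple add an edge between its two hospitals. Every vertex strictly ranks its incident edges, and the degrees sum to at most $2m$. We write $e\succeq_v f$ if $e=f$ or $v$ prefers $e$ to $f$.

The matchings of $I$ are the matchings of $G$. Let $M(v)$ be the edge of a matching $M$ at $v$, where being uncovered counts as worse than every edge. By Definition \ref{def:block}, the blocking pairs of $M$ are the edges $e$ such that each endpoint $v$ prefers $e$ to $M(v)$.

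We describe our constructions in this language. An edge between two hospitals stands for a couple and contributes two residents. Single residents will be pairwise nonadjacent and will meet no parallel edges, so each construction defines an instance of $(\infty,1,\infty)$-{\sc hrc}.

\subsection{Selectors}

Both reductions use the following gadget, built around the familiar triangle with cyclic preferences (compare \cite{GS62,MMT16}).

A \emph{selector of weight $W$} has vertices $z_1,\dots,z_d$, called \emph{options}, each of which may be a hospital or a single resident. It also has hospitals $\bar z_1,\dots,\bar z_d$ and $t_0,t_1,t_2$. For each $j\in\mathbb Z_3$, a \emph{bundle} $C_j$ of $W$ parallel edges joins $t_j$ to $t_{j+1}$, and both ends list $C_j$ in the same order. The preference lists, best first, are:
\[
\begin{array}{rll}
t_0: & z_1t_0~~\dots~~z_dt_0~~C_0~~C_2 & \\
t_1: & C_1~~C_0 & \\
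t_2: & C_2~~C_1 & \\
z_i: & z_i\bar z_i~~[\mbox{links of }z_i]~~z_it_0 \qquad & (1\le i\le d)\\
\bar z_i: & z_i\bar z_i & (1\le i\le d)
\end{array}
\]
The \emph{links} of an option are further edges supplied by the reduction. The option ranks them in any order, and they do not count as edges of the selector.

A matching \emph{selects} $z_i$ if it contains $z_it_0$. A selected option prefers each of its links to its own edge. The \emph{standard matching for $z_i$} consists of $z_it_0$, the edges $z_j\bar z_j$ for $j\ne i$, and the first edge of $C_1$.

\begin{lemma1}
\label{lem:selector}
Let $M$ be a matching in an instance containing a selector of weight $W$.
\begin{enumerate}
\item[(i)] If $M$ selects none of its options, at least $W$ edges of the selector block $M$.
\item[(ii)] If $M$ contains the standard matching for $z_i$, then $z_i\bar z_i$ is the only edge of the selector that blocks $M$, and no link of an option $z_j$ with $j\neq i$ blocks $M$.
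\end{enumerate}
\end{lemma1}

\begin{proof}
(i) The vertices $t_0,t_1,t_2$ can be covered only by bundle edges, and $M$ contains at most one such edge. If it contains none, every bundle edge blocks. If it contains an edge of $C_j$, then $t_{j+2}$ is uncovered and $t_{j+1}$ prefers $C_{j+1}$ to $C_j$, so every edge of $C_{j+1}$ blocks.

(ii) The vertices $t_1$ and $z_j$ ($j\ne i$) have their first choices, and $t_0$ prefers its edge to those of $C_0$ and $C_2$. This accounts for every selector edge outside $M$ except $z_i\bar z_i$, which blocks. \qed
\end{proof}

\section{Inapproximability result for $(\infty,1,\infty)$-{\sc min bp hrc}}
\label{app:n}

Write $[N]=\{1,\dots,N\}$. An instance of {\sc multicoloured clique} is a graph $\Gamma$ on $[k]\times[N]$, where $(i,a)$ has \emph{colour} $i$ and edges join vertices of different colours. The question is whether there are pairwise adjacent vertices $(1,a_1),\dots,(k,a_k)$. This problem is W[1]-hard with parameter $k$ \cite{FHRV09}. We may assume that $k\ge2$ and that every two colours are joined by some edge.

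Put $\kappa=k+\binom k2$ and $L=kN+|E(\Gamma)|$, so that $L\ge\kappa$ and $L\ge N$. For an integer $W>2L$ we construct an instance $I(\Gamma,W)$ with unit capacities.

\medskip
\noindent\textbf{Selectors.}
There are $\kappa$ selectors of weight $W$. The selector for a colour $i$ has as its options the \emph{hospitals} $h_{i,a}$, for $a\in[N]$. The selector for a pair of colours has as its options the \emph{single residents} $s_f$, one for each edge $f$ of $\Gamma$ between those colours. There are $L$ options in total.

\medskip
\noindent\textbf{Registers.}
For $a\in[N]$ write $a^+=a$ and $a^-=N+1-a$. For each colour $i$ and sign $\tau\in\{+,-\}$ there is a \emph{register} $(i,\tau)$. It has its own single residents $p_w$ and hospitals $q_w$, for $w\in\mathbb Z_W$. Their lists, written in terms of neighbours, are:
\[
\begin{array}{rl}
p_w: & q_{w+1}~~h^{(1)}~~q_{w+2}~~h^{(2)}~~\dots~~q_{w+N}~~h^{(N)}\\[1mm]
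q_w: & p_{w-N}~~S^{(N)}~~p_{w-N+1}~~S^{(N-1)}~~\dots~~p_{w-1}~~S^{(1)}
\end{array}
\]
Here, for $\ell=a^\tau$, the symbol $h^{(\ell)}$ denotes $h_{i,a}$, and $S^{(\ell)}$ lists in any order the residents $s_f$ with $f$ incident to $(i,a)$. The edges between registers and options are the links.

For $\ell\in[N]$, the edge $p_wq_{w+\ell}$ has \emph{level} $\ell$; this is well defined as $W>N$. Residents prefer lower levels and hospitals prefer higher levels, as in the standard cyclic instance of Stable Marriage.

\medskip
The bundles contribute $6\kappa W$ residents, the other parts of the selectors $4kN+|E(\Gamma)|\le 2W$, and the registers $2kW$. Therefore
\begin{equation}
\label{eq:size}
W\le n_1\le 10\kappa W.
\end{equation}

\begin{lemma1}
\label{lem:clique}
If $\Gamma$ has a multicoloured clique then $\opt(I(\Gamma,W))\le\kappa$. Otherwise $\opt(I(\Gamma,W))\ge W/2$.
\end{lemma1}

\begin{proof}
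Let $(1,a_1),\dots,(k,a_k)$ be a clique. Take the standard matchings for the options $h_{i,a_i}$ and for the options $s_f$ with $f$ in the clique. In each register $(i,\tau)$ take all $W$ edges of level $a_i^\tau$.

No edge inside a register blocks, since the resident prefers his own edge to any of higher level and the hospital prefers its own edge to any of lower level. A link between register $(i,\tau)$ and a selected option is ranked by its register endpoint below the edge of level $a_i^\tau$, so it does not block. By Lemma \ref{lem:selector}(ii), exactly $\kappa$ edges block.

Conversely, suppose that $|bp(M)|<W/2$. By Lemma \ref{lem:selector}(i), $M$ selects an option in every selector. Let $h_{i,a_i}$ be the option selected for colour $i$. Let $s_f$ be a selected option and let $(i,a)$ be an endpoint of $f$. We claim that $a=a_i$.

Fix a sign $\tau$ and consider register $(i,\tau)$. Let $b_1$ and $b_2$ be the numbers of blocking links from this register to $h_{i,a_i}$ and to $s_f$ respectively. Let $d_1$ and $d_2$ be the numbers of its residents and of its hospitals, respectively, that are matched to options. Then $b_1+b_2<W/2$ and $d_1+d_2\le L<W/2$.

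The hospital $h_{i,a_i}$ prefers all its links to its own edge. So if $p_wh_{i,a_i}$ does not block, then $p_w$ has a partner whom he prefers to $h_{i,a_i}$. Hence at least $W-b_1-d_1$ edges of $M$ lie inside the register and have level at most $a_i^\tau$.

Likewise, if $q_ws_f$ does not block, then $q_w$ has a partner whom it prefers to $s_f$. Hence at least $W-b_2-d_2$ edges of $M$ lie inside the register and have level at least $a^\tau$.

These two numbers sum to more than $W$, but $M$ has at most $W$ edges inside the register. Some edge is therefore counted twice, and $a^\tau\le a_i^\tau$. Applying this with both signs gives $a=a_i$, as claimed. Thus the edge selected for colours $i$ and $j$ joins $(i,a_i)$ to $(j,a_j)$, and these $k$ vertices form a clique. \qed
\end{proof}

\begin{proof}[of Theorem \ref{thm:n}]
Suppose that a polynomial-time algorithm achieves the ratio $n_1/g(n_1)$. Given $\Gamma$, compute an integer $W_0$ with $g(W_0)>20\kappa^2$; the time for this depends only on $k$. Run the algorithm on $I(\Gamma,W)$, where $W=\max\{W_0,2L+1\}$.

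If $\Gamma$ has a multicoloured clique, then by Lemma \ref{lem:clique} and (\ref{eq:size}) the number of blocking pairs returned is at most
\[
\kappa\cdot\max\Big\{1,\frac{n_1}{g(n_1)}\Big\}\le\max\Big\{\kappa,\frac{10\kappa^2W}{g(W_0)}\Big\}<\frac W2 .
\]
Otherwise it is at least $W/2$. This decides {\sc multicoloured clique} in time $f(k)|\Gamma|^{O(1)}$ for a computable $f$, so FPT=W[1]. \qed
\end{proof}

\section{Inapproximability results without single residents}
\label{app:m}

We use the PCP theorem with quasilinear length \cite{BS08,Din07}, combined with the linear-size reduction to bounded occurrences of \cite{PY91}.

\begin{theorem1}[\cite{BS08,Din07,PY91}]
\label{thm:pcp}
There are constants $\delta\in(0,1)$ and $b\ge2$, and a polynomial-time algorithm, with the following properties. The algorithm maps a {\sc 3sat} formula $\psi$ with $n$ clauses to a {\sc 3sat} formula $\varphi$ with $s$ clauses, where $1\le s\le n(\log n)^{O(1)}$ and each variable occurs at most $b$ times in $\varphi$. If $\psi$ is satisfiable then so is $\varphi$. Otherwise every assignment falsifies at least $\delta s$ clauses of $\varphi$.
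\end{theorem1}

For an integer $W\ge1$, construct an instance $J(\varphi,W)$ as follows. Each clause has a selector of weight $W$, whose options are hospitals representing the literal occurrences in that clause. Any two options representing complementary literals are joined by $W$ parallel links.

There are no single residents and at most $9s$ hospitals, all of capacity 1. Every list has length at most $\max\{2W+3,(b-1)W+2\}\le(b+3)W$. Hence
\begin{equation}
\label{eq:m}
W\le m\le 9(b+3)sW.
\end{equation}

\begin{lemma1}
\label{lem:sat}
If $\psi$ is satisfiable then $\opt(J(\varphi,W))\le s$. Otherwise $\opt(J(\varphi,W))\ge\delta sW$.
\end{lemma1}

\begin{proof}
Given an assignment satisfying $\varphi$, choose a true literal in each clause and take the corresponding standard matchings. Every link has an endpoint that is not selected. By Lemma \ref{lem:selector}(ii), exactly $s$ edges block.

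Now let $\psi$ be unsatisfiable and let $M$ be any matching. Let $p$ be the number of selectors with no selected option, and let $q$ be the number of complementary pairs of selected options. All $W$ links joining such a pair block $M$. Together with Lemma \ref{lem:selector}(i), this gives $|bp(M)|\ge(p+q)W$.

Discard one option from each of the $q$ pairs. At least $s-p-q$ selected options remain. They lie in distinct clauses and no two are complementary, so some assignment satisfies at least $s-p-q$ clauses. Hence $p+q\ge\delta s$. \qed
\end{proof}

Thus any algorithm with ratio less than $\delta W$ on $J(\varphi,W)$ decides whether $\psi$ is satisfiable.

\begin{proof}[of Theorem \ref{thm:m}]
Fix $\eta>1/a$ and take $W=2^{\lceil n^\eta\rceil}$. By (\ref{eq:m}), with logarithms to base 2,
\[
\frac{m}{(\log m)^a}\le\frac{9(b+3)s}{n^{a\eta}}\,W .
\]
Since $s\le n^{1+o(1)}$ and $a\eta>1$, the ratio is less than $\delta W$ for all large $n$. Building $J(\varphi,W)$ and running a polynomial-time algorithm on it takes time $2^{O(n^\eta)}$. If $a=1+\varepsilon$ we may choose $\eta<1$, contradicting SH. \qed
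\end{proof}

\begin{proof}[of Theorem \ref{thm:gamma}]
Let $c=\delta/(3(b+3))$. For $\gamma\ge1/c$ take $W=\lfloor\gamma/(b+3)\rfloor$. Then $J(\varphi,W)$ can be built in polynomial time, its lists have length at most $\gamma$, and $\delta W\ge\delta\gamma/(2(b+3))>c\gamma\ge1$. \qed
\end{proof}

\section{Efficiently approximable variants of {\sc min bp hrc}}
\label{app:algs}

\subsection{A linear ratio for arbitrary capacities}

We use the following result of Cs\'aji et al.\ \cite[Theorem 11 and Corollary 14]{CMMT24}: given an instance of $(\infty,1,\infty)$-{\sc hrc}, one can find a stable matching, or report that none exists, in polynomial time. The enumeration below is in the spirit of \cite{ABM06}.

\begin{proof}[of Proposition \ref{prop:n}]
An \emph{application} is a single resident with an acceptable hospital, or a couple with its pair. For a set $F$ of applications, let $I-F$ be the instance obtained by deleting them from all lists. Whether an application blocks a matching $M$ depends only on the capacities and on how it is ranked against the applications used by $M$. So a stable matching $M$ of $I-F$ satisfies $bp(M)\subseteq F$ in $I$, and every matching $M$ of $I$ is stable in $I-bp(M)$.

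Test $I-F$ for all $F$ with $|F|\le K$, in order of size. The first stable matching found, if any, is most-stable in $I$. If none is found then $\opt(I)>K$. In that case leave all couples unassigned and take a stable matching of the single residents \cite{GS62}. Only couples can block it, each at most once, so it has at most $n_1/2$ blocking pairs. \qed
\end{proof}

\subsection{Stable half-matchings}

Let $G$ be a loopless multigraph with strict preferences. A \emph{half-matching} gives each edge $e$ a weight $x_e\in\{0,\frac12,1\}$, with total weight at most 1 at each vertex. A vertex $v$ is \emph{saturated} if its total is 1, and then $\pi(v)$ denotes its worst edge of positive weight. An endpoint $v$ of $e$ \emph{dominates} $e$ if $v$ is saturated and $\pi(v)\succeq_v e$. The half-matching is \emph{stable} if every edge is dominated.

Tan \cite{Tan91} proved, in the language of stable partitions, that a simple graph always has a stable half-matching and that one can be found in polynomial time. We check that the edge gadget of Cechl\'arov\'a and Fleiner \cite{CF05} extends this to parallel edges, and record the usual structure of the solution.

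\begin{lemma1}
\label{lem:half}
A stable half-matching $x$ of $G$ can be found in polynomial time. In any stable half-matching, the edges of weight $\frac12$ form vertex-disjoint cycles, and $\pi$ is a bijection from the vertices of each cycle to its edges.
\end{lemma1}

\begin{proof}
Replace each edge $e=uv$ by a new cycle $a_0a_1\dots a_5$ and edges $ua_0$ and $va_3$, which take the place of $e$ in the lists of $u$ and $v$. Each $a_j$ ranks $a_{j+1}$ first and $a_{j-1}$ last, with indices modulo 6. The new graph is simple, so we can find a stable half-matching $y$ of it.

The edge $a_{j-1}a_j$ is the first choice of $a_{j-1}$, so $a_j$ is saturated whichever end dominates it. Hence $y_{a_0a_1}=y_{a_2a_3}=p$ and $y_{a_3a_4}=y_{a_5a_0}=q$ for some $p$ and $q$, and $y_{ua_0}=y_{va_3}=1-p-q$. Let $x_e$ be this last value. If $u$ dominates $ua_0$ or $v$ dominates $va_3$, the same vertex dominates $e$ in $x$. Otherwise $a_0$ and $a_3$ dominate these edges. Then $p=q=0$, so $x_e=1$ and $e$ is again dominated.

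If $v$ dominates an edge $e$ of weight $\frac12$, then $v$ meets two such edges and $\pi(v)=e$. A path has fewer inner vertices than edges, so the components formed by these edges are cycles, possibly of length 2. On each cycle $\pi$ is onto, and hence a bijection. \qed
\end{proof}

To \emph{round} $x$, choose a set $X$ consisting of one vertex from each odd cycle. Take the edges of weight 1, together with alternate edges of each cycle, so as to cover exactly the saturated vertices outside $X$. Each such vertex $v$ receives an edge at least as good as $\pi(v)$. Therefore
\begin{equation}
\label{eq:round}
\mbox{every edge that blocks the rounded matching meets $X$.}
\end{equation}

The next lemma compares $x$ with an arbitrary matching. Bounds on the number of odd cycles are used in \cite{ABM06,BMM12}; we need to control the unsaturated vertices as well.

\begin{lemma1}
\label{lem:compare}
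Let $x$ be a stable half-matching with $t$ odd cycles, and let $M$ be any matching. Let $u$ be the number of unsaturated vertices covered by $M$, and let $\lambda$ be the number of edges of positive weight that block $M$. Then $t+u\le2\lambda$.
\end{lemma1}

\begin{proof}
For a saturated vertex $w$, let $w'$ be the other end of $\pi(w)$. By Lemma \ref{lem:half}, $w\mapsto w'$ is a permutation of the saturated vertices, and its orbits are given by the cycles and the edges of weight 1. Set aside the endpoints of those edges of $M$ that have weight 1. Among the remaining vertices, let $P$ consist of those $v$ that are covered by $M$ and do not dominate $M(v)$, and let $Q$ consist of the saturated vertices not in $P$. Exactly $u$ vertices of $P$ are unsaturated.

If $v\in P$ then the partner of $v$ dominates $M(v)$, and so lies in $Q$. Thus $|P|\le|Q|$.

Let $a$ count the $w\in Q$ with $w'\in Q$, and let $b$ count the saturated $w\in P$ with $w'\in P$. The permutation maps as many vertices from $Q$ to $P$ as from $P$ to $Q$, so $|Q|-a=|P|-u-b$. Hence $u\le a-b$.

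Write $a=a_{1/2}+a_1$ according to the weight of $\pi(w)$. Each odd cycle has two consecutive vertices that are both in $P$ or both in $Q$, so $t\le a_{1/2}+b$. Adding the two inequalities gives $t+u\le2a_{1/2}+a_1$.

Finally suppose that $w,w'\in Q$, and let $e=\pi(w)$. Both ends like $e$ at least as much as their situation in $M$, so $e$ blocks $M$ unless $e\in M$. Suppose $e\in M$. If $x_e=1$, its ends were set aside. If $x_e=\frac12$, then $w'$ prefers $e$ to $\pi(w')$, so $w'\in P$. Both cases are impossible, so $e$ blocks $M$. An edge of weight $\frac12$ equals $\pi(w)$ for one vertex $w$, and an edge of weight 1 for two. Thus $a_{1/2}+a_1/2\le\lambda$, and the result follows. \qed
\end{proof}

In particular $t\le2\,\opt(I)$ when $G$ represents $I$. If $\opt(I)=0$, rounding $x$ therefore gives a stable matching.

\begin{proof}[of Proposition \ref{prop:gamma}]
Single residents are pairwise nonadjacent, so every odd cycle contains a hospital. Round a stable half-matching with $X$ consisting of hospitals. By (\ref{eq:round}), at most $\gamma t\le2\gamma\,\opt(I)$ edges block the result. \qed
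\end{proof}

\subsection{A sublinear ratio in terms of $m$}

Let $G$ represent $I$, and let $2\le K\le m$. Call a vertex \emph{heavy} if its degree exceeds $m/K$, and \emph{tiny} if its degree is at most $m/K^2$. There are at most $2K$ heavy vertices, and none of them is tiny.

Cut the list of each non-tiny vertex into consecutive \emph{segments} of $\lfloor m/K^2\rfloor+1$ edges, the last of which may be shorter. A non-tiny vertex of degree $d$ has at most $dK^2/m+1\le2dK^2/m$ segments, so there are at most $4K^2$ segments in all.

A \emph{guess} is a set $A$ of at most $4K$ non-tiny vertices, together with a segment $B_v$ of the list of each $v\in A$. There are at most $(4K^2+1)^{4K}$ guesses. For a given guess we make the following definitions.
\begin{itemize}
\item $U$ is the union of $A$ and the set of heavy vertices.
\item An edge $e$ is \emph{admissible} if it meets $A$, and each endpoint $v$ of $e$ either is tiny or satisfies $v\in A$ and $e\in B_v$.
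\item A vertex $v\in U$ \emph{wants} an incident edge $e$ if $v\notin A$, or if $v\in A$ and $v$ ranks $e$ above every edge of $B_v$.
\item $T$ is the set of vertices $w\notin U$ that meet an edge wanted by its other endpoint. For $w\in T$, let $e_w$ be the best such edge in the list of $w$.
\end{itemize}
We then carry out three steps.
\begin{enumerate}
\item Find a matching $N_0$ of admissible edges that covers $A$, and abandon the guess if there is none. This is a maximum weight matching problem, in which the weight of an edge is its number of endpoints in $A$.
\item Obtain $G'$ from $G$ by deleting every inadmissible edge that meets $U$ and, for each $w\in T$, every edge $e$ at $w$ with $e_w\succeq_w e$. Find a stable half-matching $x$ of $G'$. Round it, using any valid set $X$, to a matching $M_1$. Let $N_1$ be the set of edges of $M_1$ that meet $U$; these are all admissible.
\item Each vertex of $A$ not covered by $N_1$ is an end of a path component of the symmetric difference of $N_1$ and $N_0$. Switch $N_1$ along all these components to obtain a matching $N_2$. Let $S$ be the set of vertices outside $A$ that are covered by $N_2$ but not by $N_1$. Output
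\[
M=N_2\cup\{e\in M_1\setminus N_1 : e\mbox{ does not meet }S\}.
\]
\end{enumerate}

The matching $N_2$ consists of admissible edges. It covers $A$, because a vertex of $A$ on a switched path receives its edge of $N_0$, and any other vertex of $A$ keeps its edge of $N_1$. Every vertex covered by $N_2$ lies in $A\cup S$ or is covered by $N_1$, so $M$ is a matching. Each vertex of $S$ is an end of a switched path whose other end is a vertex of $A$ not covered by $N_1$. Therefore
\begin{equation}
\label{eq:S}
|S|\le|\{v\in A: v\mbox{ is not covered by }M_1\}|.
\end{equation}

Now fix a most-stable matching $M^*$ and let $k=|bp(M^*)|$. In the \emph{correct guess}, $A$ consists of the non-tiny endpoints of those edges of $M^*$ that have a heavy endpoint, and $B_v$ is the segment containing $M^*(v)$. Then $|A|\le4K$, and $U\setminus A$ is the set of heavy vertices not covered by $M^*$. The edges of $M^*$ that meet $U$ are admissible and cover $A$, so Step 1 succeeds. Moreover, if $v$ wants $e$ then $v$ prefers $e$ to $M^*(v)$.

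\begin{lemma1}
\label{lem:defects}
For the correct guess, let $Z$ consist of $X$ and the vertices of $A\cup T$ not covered by $M_1$. Then $|Z|\le12k$.
\end{lemma1}

\begin{proof}
Let $F$ be the set of $w\in T$ that prefer $e_w$ to $M^*(w)$, including those not covered by $M^*$. For $w\in F$ the edge $e_w$ blocks $M^*$, and $w$ is its only endpoint outside $U$. So $|F|\le k$. Let $Y$ consist of the vertices of $F$ and their partners in $M^*$, so that $|Y|\le2k$.

Let $M'=M^*\cap E(G')$. No wanted edge lies in $M^*$, so an edge of $M^*$ is deleted in Step 2 only if it meets $F$. Thus $M'(v)=M^*(v)$ for all $v\notin Y$. It follows that an edge of $G'$ that blocks $M'$ either blocks $M^*$ or meets $Y$.

Each vertex meets at most two edges of positive weight, so at most $k+2|Y|\le5k$ such edges block $M'$. Apply Lemma \ref{lem:compare} to $x$ and $M'$ in $G'$. It gives $|X|+u\le10k$, where $u$ is the number of unsaturated vertices covered by $M'$.

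Every vertex of $(A\cup T)\setminus Y$ is covered by $M'$, and $M_1$ covers every saturated vertex outside $X$. So each vertex of $Z\setminus(X\cup Y)$ is counted by $u$, and $|Z|\le|X|+u+|Y|\le12k$. \qed
\end{proof}

\begin{lemma1}
\label{lem:cost}
For the correct guess, $|bp(M)|\le k+12(k+1)m/K$.
\end{lemma1}

\begin{proof}
Let $R$ be the set of vertices outside $U$ that
\begin{enumerate}
\item[(a)] are covered by $N_1$ or $N_2$, or
\item[(b)] belong to $Z$, or are matched in $M_1$ to a vertex of $S$.
\end{enumerate}
The vertices of type (a) are tiny, and there are at most $2|A|\le8K$ of them. The vertices of type (b) are not heavy. By (\ref{eq:S}) and Lemma \ref{lem:defects}, their number is at most $|Z\setminus A|+|S|\le|Z|\le12k$. So at most $8m/K+12km/K$ edges meet $R$.

Each segment $B_v$ contains $M(v)$, so the guessed segments together contain at most $4K\cdot m/K^2=4m/K$ edges outside $M$.

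Let $e$ be an edge that blocks $M$, does not meet $R$, and lies in no guessed segment. It remains to show that $e$ blocks $M^*$, since there are then at most $k$ such edges. By the definition of $R$, a vertex $w\notin U\cup R$ has $M(w)=M_1(w)$ and $w\notin X$. If also $w\in T$, then $w$ is covered by $M_1$, and $w$ prefers $M(w)$ to $e_w$ because $M(w)$ is an edge of $G'$.

Suppose that $e$ does not meet $U$. Any endpoint $w\in T$ prefers $e$ to $M(w)$, and hence to $e_w$, so $e$ is an edge of $G'$. Then $e$ blocks $M_1$ in $G'$ without meeting $X$, contrary to (\ref{eq:round}).

So $e$ meets $U$. Every endpoint $v\in U$ wants $e$. This is immediate if $v\notin A$. If $v\in A$, it holds because $v$ prefers $e$ to $M(v)\in B_v$ and $e\notin B_v$. If $e$ had an endpoint $w\notin U$, we would have $w\in T$ and $e_w\succeq_w e$. Then $w$ would prefer $M(w)$ to $e$, and $e$ would not block $M$. Hence both endpoints lie in $U$ and want $e$, and so $e$ blocks $M^*$. \qed
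\end{proof}

\begin{proof}[of Theorem \ref{thm:alg}]
First round a stable half-matching of $G$, and return the result if it is stable. Otherwise $k=\opt(I)\ge1$, by Lemma \ref{lem:compare} and (\ref{eq:round}). In that case run Steps 1--3 for every guess and return the best matching found. This takes time $K^{O(K)}|I|^{O(1)}$. Since $k\ge1$ and $K\le m$, Lemma \ref{lem:cost} shows that the number of blocking pairs is at most
\[
k+12(k+1)\frac mK\le\frac{25m}{K}\,k .
\]

For the last assertion, take $K=\lceil25\log m/(\varepsilon\log\log m)\rceil$. Then $K^{O(K)}=m^{O(1/\varepsilon)}$ and $2\le K\le m$, provided $m$ exceeds a constant depending on $\varepsilon$. Smaller instances are solved by exhaustive search. \qed
\end{proof}

\end{document}
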